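# SEPARATING CUTS AND CUTTING PLANE PROOFS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cutting plane proof may use any Chvátal cut. A cutting plane algorithm may use only separating cuts, which are violated by the current solution of the linear programming relaxation. We show that for pure 0-1 programs this restriction has only polynomial cost, provided either that ties among optimal solutions are broken lexicographically, or that some single cut improves the initial bound. The latter holds, for instance, when the initial optimal value is fractional. Under either proviso, any cutting plane proof of a bound on any integer objective function can be converted to a polynomially long run of separating Chvátal cuts that establishes the same bound. The conversion uses the proof as a guide and does not find it. Two examples show that the cost can be exponential if both provisos are dropped, even for a system of cardinality clauses, or if the variables are general integers.

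**Keywords**

Integer programming, cutting planes, separation, proof complexity, propositional logic.

## 0. Introduction

Cutting planes began as an algorithm. Gomory [10] solved a linear program, cut off its solution, and solved it again. Chvátal [4] saw that the cuts form a proof whose validity has nothing to do with the solutions that prompted them, and Cook, Coullard and Turán [5] began the study of the length of such proofs. A good deal is now known about which problems have short proofs. Much less is known about what this means for the algorithm, because a proof may prepare its decisive cut with others that the current solution does not violate.

The difficulty is visible in Hooker's cutting plane algorithm for logical inference [12]. He attributes its speed to the direction supplied by *separating* cuts, those that cut off the current solution. Yet his algorithm must fall back on non-separating cuts when it finds no separating resolvent, and he leaves open what stronger cuts can achieve on structured problems such as the pigeonhole formulae. This raises a basic question. If all Chvátal cuts are available, how much is lost by insisting that every cut be separating?

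There is reason to expect a large loss. Basu, Conforti, Di Summa and Jiang [2] stress the distinction between algorithms and proofs. They recall an example of Owen and Mehrotra [13] in which algorithms based on variable disjunctions cannot approach a bound that has a finite proof. Dey, Dubey, Molinaro and Shah [7] show that, even for 0-1 programs, branching only on currently fractional variables can enlarge a branch-and-bound tree exponentially. The positive results we know of concern finite termination [10,18] or particular problems such as matching [3].

We will show that for pure 0-1 programs the loss is only polynomial, under either of two conditions. The first is that some Chvátal cut improves the initial linear programming bound. The solver may then break ties in any way whatever (theorem 1). The second is that the solver breaks ties lexicographically, as in Gomory's method. Nothing need then be assumed about the problem (theorem 2). In both cases, if a bound has a proof with $L$ cuts, it can be reached with a number of separating cuts that is polynomial in $L$ and the binary size of the problem. The objective function is never changed, no variables are added, and there is no restriction on the coefficients of the constraints, the objective, or the proof. We also show that the loss can be exponential when neither condition holds, or when the variables are general integers (theorems 3 and 4).

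The result is a counterpart for integer programming of the theorem that clause learning with restarts polynomially simulates resolution [1,14]. Like that theorem, it describes what the best choices can achieve. Our choices are computed from the proof. They are Chvátal cuts for the whole current system and need not be rows of a simplex tableau.

Two of our tools are borrowed. Cuts are lifted from a face as in Schrijver [15], a device also used in [5,6,9], and coefficients are built up one bit at a time, as in the rank bound of Eisenbrand and Schulz [8]. What is new is the way the cuts are made separating. We keep a thin slab of the polytope that a single cut could remove, and we shape it so that the optimum moves to where the next cut is wanted.

## 1. Cuts and proofs

A *form* is an affine function of $x_1,\ldots,x_n$ whose coefficients and constant term are integers. We write $\|f\|$ for the sum of their absolute values, so that $|f|\le\|f\|$ on the unit cube. The *literals* on $x_j$ are the forms $x_j$ and $1-x_j$. Except in theorem 4, a *polytope* is a subset of the unit cube given by finitely many inequalities $f\le 0$. We write $Q[f\le 0,\ g=0]$, and so on, for the part of $Q$ that satisfies the bracketed conditions.

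A form $f$ is a *cut* for $Q$ if $f<1$ on $Q$. Every integer point of $Q$ then satisfies $f\le0$, and these inequalities are exactly the Chvátal cuts. To *add* the cut is to pass to $Q[f\le0]$. A *cut sequence* for $Q$ is a list of forms, each of which is a cut once its predecessors have been added. It is a *refutation* if the final polytope is empty. A cut sequence for $Q$ is also one for any smaller polytope.

We are given a polytope $P$, a form $c$ to be maximized, and an integer $\beta$. We wish to show that $c<\beta$ at all binary points of $P$. A *proof* of this is a refutation of $P[c\ge\beta]$. The inference problem of [12] is the case in which $P$ is defined by cardinality clauses and $c\ge\beta$ denies the clause to be inferred. Infeasibility is the case $c=0$, $\beta=0$. We fix a proof

$$\Pi=(h_1,\ldots,h_L),$$

and by appending one form we suppose that $h_L$ is the constant 1.

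The *size* of an object is the length of its binary encoding. We may take the size of $\Pi$ to be polynomial in $L$ and the size of the problem [5]. Indeed, if $f$ is a cut that removes a point of the polytope $\{f_i\le0\}$, duality gives $f=\theta+\sum y_if_i$ with $0<\theta<1$, $y\ge0$, and at most $n$ nonzero $y_i$. Then $f-\sum\lfloor y_i\rfloor f_i$ is a cut that is at least as strong, and its norm is at most $1+n\max\|f_i\|$.

An object is *small* if it can be computed in time polynomial in the size of the data of the statement at hand. These data always include $P,c,\beta$ and $\Pi$. We use freely the fact that a polytope has small optimal vertices, relative interior points and dual multipliers [16]. Let $f^+=\max\{f,0\}$.

**LEMMA 1**

If $h<1$ on $Q[f_1\le0,\ldots,f_m\le0]$, there is a small positive integer $Y$ such that $h<1+Y(f_1^++\cdots+f_m^+)$ on $Q$.

*Proof*

If the smaller polytope is nonempty, duality gives $h\le\theta+\sum y_if_i$ on $Q$, with $\theta<1$ and small $y\ge0$. If it is empty, Farkas' lemma gives $1\le\sum y_if_i$ on $Q$, and we multiply by $\|h\|$. In either case we let $Y$ exceed all the multipliers. □

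## 2. Separating cuts

The *value* $z(Q)$ is the maximum of $c$ on $Q$, with $z(\emptyset)=-\infty$. In each iteration of a cutting plane algorithm, a solver returns an optimal solution $v$ for the current polytope, and we add one *separating* cut, that is, a cut $f$ with $f(v)>0$. We are finished when the value is less than $\beta$. The cuts added then form a proof, and our concern is with the converse.

We say that $Q$ can be *driven to* $Q'$ if we can reach $Q'$ with polynomially many small separating cuts, whichever optimal solutions the solver returns. Here $Q'$ is regarded as a set. We may therefore describe it by a short system that omits the cuts that have become redundant, and this will keep sizes from compounding.

A polytope is *improvable* if it is empty or some cut is violated by all of its optimal solutions. We count such a cut among the data. By the reduction in section 1, it can be taken to have polynomial size. If $z=z(Q)$ is not an integer, $Q$ is improvable by the cut $c-\lfloor z\rfloor$. If the optimal solution is unique and not binary, $Q$ is improvable by a Gomory cut [10].

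We first show that, between two consecutive integers, the value can be lowered to any prescribed level.

**LEMMA 2**

Let $Q$ be improvable with value $z$, and let $\zeta$ be rational with $\lceil z\rceil-1<\zeta<z$. Then $Q$ can be driven to $Q[c\le\zeta]$.

*Proof*

Every cut we add will be satisfied on $Q[c\le\zeta]$, so we are done as soon as the value is at most $\zeta$.

If $z$ is an integer, let $t$ be a cut that all optimal solutions violate, and add $\lceil 1/(z-\zeta)\rceil(c-z)+t$. This is a cut, it is satisfied on $Q[c\le\zeta]$, and it brings the value below $z$. We may therefore suppose that the current value $z$ is not an integer.

For a positive integer $a$, we can lower the value to $\lfloor az\rfloor/a$. Either $az$ is an integer and there is nothing to do, or $ac-\lfloor az\rfloor$ is a separating cut. By convexity the new value is exactly $\lfloor az\rfloor/a$, unless the polytope becomes empty.

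Write $\zeta=m/N$ and $\gamma=z-\zeta$. If $\gamma<1/N$, we finish by taking $a=N$. Otherwise take $a=\lceil2/\gamma\rceil\le3/\gamma$. The value becomes a fraction $r/s$ in lowest terms, with $2\le s\le a$. Next choose $a'\in[a,2a)$ with $a'r\equiv-1\pmod s$, and repeat with $a'$. This lowers the value by $(s-1)/(sa')\ge\gamma/12$. The two steps together lower it by less than $2/a\le\gamma$, so it stays above $\zeta$. After $O(\log N)$ such rounds we have $\gamma<1/N$. □

## 3. Steering the optimum

Suppose that a polytope satisfies $bt\le1$ for a form $t$ and a large integer $b$. The part with $t>0$ is a thin slab, and we can tilt its upper boundary. For example, consider the forms

$$2bt-2,\qquad(2b-1)t+x_1-2,\qquad(4b-2)t+2x_1-4,\qquad(4b-3)t+3x_1-4.$$

Starting from $bt-1$, each is obtained by doubling its predecessor or adding $x_1-t$ to it. Since $x_1-t<1$ in the slab, each is a cut. The next lemma builds an arbitrary tilt in this way. In it, the constant 1 is counted as a literal.

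**LEMMA 3**

Let $t,g$ be forms, with $g$ negative somewhere on the cube, and let $b\ge2n+2$ be an integer. Suppose that $bt\le1$ on $Q$ and that $bt+g<1$ on $Q[t\le0]$. Then there is a small chain of forms $R_0=bt-1,\ R_1,\ldots,R_m=Bt+g$, with $b\le B\le2\|g\|b$, such that:

(a) each $R_k$ with $k\ge1$ is either $2R_{k-1}$ or $R_{k-1}+\ell-t$, where $\ell$ is 1 or a literal on a variable occurring in $g$;

(b) $R_1,\ldots,R_m$ is a cut sequence for $Q$;

(c) each $R_k$ is negative at all points of the cube where $t\le0$ and $g<0$, and at all points of the cube where $t\le-2/b$.

*Proof*

Let $r$ be least with $2^r>\|g\|$. Since the minimum of $g$ on the cube is negative, we can write $g=-2^r+\sum_{j=0}^nw_j\ell_j$, where $\ell_0=1$, $\ell_j$ is a literal on $x_j$, and the $w_j$ are integers with $0\le w_j<2^r$. For $i=r-1,\ldots,0$ in turn, double the current form, and then add $\ell_j-t$ for each $j$ such that bit $i$ of $w_j$ is 1. This gives (a).

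Write $R_k=B_kt+g_k$, where $g_k$ collects the initial $-1$ and the literals. Put $\alpha_k=2^{-i}$ if $R_k$ is produced in round $i$, and $\alpha_0=2^{-r}$. Since literals are nonnegative, $g_k\le\alpha_kg$ on the cube. Each round doubles the coefficient of $t$ and subtracts at most $n+1\le b/2$. Hence

$$B_k\ge b,\qquad \alpha_k2^rb/2\le B_k\le\alpha_k2^rb .$$

These facts give (c) and the bounds on $B$.

For (b), consider a point of $Q$ with $R_{k-1}\le0$. If $t>0$ there, then $R_k<1$ by (a). If $t\le0$, then $R_k\le bt+\alpha_kg\le\alpha_k(bt+g)<1$. □

A doubling does not change the polytope, so only the other steps need be added as cuts. We now show that a cut can be added if it is violated by any point whose objective value exceeds $\lceil z\rceil-1$, whether or not the solver would return that point.

**LEMMA 4**

Let $Q$ be improvable with value $z$, and let $R$ be a cut for $Q$. Suppose that $q\in Q$ and $\zeta$ are rational, with $R(q)>0$ and $\lceil z\rceil-1<\zeta<c(q)$. Then $Q$ can be driven to $Q[R\le0,\ c\le\zeta]$.

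*Proof*

If $Q[c\le\zeta]$ is empty, lemma 2 applies, so suppose it is not. In $R$, replace each variable that is identically 0 or identically 1 on $Q$ by its value. The literals on the remaining variables of $R$ are positive on the relative interior of $Q$, and only these literals will be used.

Move $q$ slightly so that it lies in the relative interior. Let $q'$ be obtained by moving $q$ slightly toward a point of $Q[c\le\zeta]$. We can arrange that on the segment $[q',q]$ we have $R>0$, $c>\zeta$, and $\ell\ge\eta$ for every literal $\ell$, where $\eta>0$ is small in size. Write $c(q')=M/N$ with $N>0$ and let $t=Nc-M$. Then $t(q')=0<t(q)$, and maximizing $c$ is the same as maximizing $t$.

Choose an integer $b\ge2n+2$ with $1/b<t(q)$ and $2/b\le\eta$. Use lemma 2 to drive $Q$ to $Q[bt\le1]$, and let $q''$ be the point of the segment with $t=1/b$.

The forms $2t-\ell$ are now cuts, which we call *guards*. They are satisfied on $[q',q'']$ and on $Q[t\le0]$. Whenever the solver returns a point that violates a guard, we add that guard. This happens at most $2n$ times, so we need only consider returned points that satisfy all the guards.

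Take the chain of lemma 3 for $g=-R-\|R\|-1$. Since $g<0$ on the cube, every $R_k$ is negative on $Q[t\le0]$. At a point with $0<t\le1/b$ that satisfies the guards, each increment $\ell-t$ is positive. At such a point,

$$R_{k-1}\ge0\ \text{ implies }\ R_k\ge0,\qquad R_{k-1}>0\ \text{ implies }\ R_k>0. \tag{1}$$

Suppose the chain has been added as far as $R_k$, and let $v$ be an optimal solution that satisfies the guards. Points of the segment just above $q'$ are feasible, so $t(v)>0$. We claim that $R_k(v)=0$. Otherwise (1) shows that $R_0,\ldots,R_k$ are all negative at $v$. Then $t(v)<t(q'')$, and a short step from $v$ toward $q''$ is feasible and increases $t$, a contradiction. It follows that if the next form is $R_k+\ell-t$, it is positive at $v$. Thus the whole chain can be added by separating cuts.

The last form is $R_m=Bt-R-\|R\|-1$. It is negative at $q'$, and by (1) it is nonnegative at $q''$. It therefore vanishes at a point $w$ of $[q',q'']$, and $w$ is feasible by (1). If $v$ is now an optimal solution satisfying the guards, then $R_m(v)=0$ and $t(v)\ge t(w)$. Hence $R(v)\ge R(w)>0$, and we may add $R$.

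All the auxiliary cuts are satisfied on $Q[c\le\zeta]$. If the value is now at most $\zeta$, we are done. Otherwise it lies strictly between $\zeta$ and $z$, so it is not an integer, and lemma 2 completes the proof. □

**COROLLARY 1**

Let $Q$ be improvable with value $z$, and let $R_1,\ldots,R_m$ be a cut sequence for $Q$. Suppose that for each $k$ we are given a rational *witness* $q_k\in Q$ that satisfies the first $k-1$ cuts and violates $R_k$, and that

$$c(q_1)>\cdots>c(q_m)>\zeta>\lceil z\rceil-1.$$

Then $Q$ can be driven to $Q[R_1\le0,\ldots,R_m\le0,\ c\le\zeta]$.

*Proof*

Apply lemma 4 to each cut in turn, using the level $(c(q_k)+c(q_{k+1}))/2$ for $k<m$ and the level $\zeta$ for $k=m$. After step $k<m$ the polytope contains $q_{k+1}$, so its value is not an integer and it is improvable. Each intermediate polytope is described by $Q$, some of the given cuts, and one level. □

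## 4. Passing an integer level

To bring the value below an integer we must use the proof $\Pi$. It is natural to lift its cuts from the hyperplane in question, but they may then destroy the slab that we need for steering. We will instead protect one point $u$ of the hyperplane. For each variable, we use $\Pi$ to eliminate only the face of the cube that is farther from $u$. A single binary point then remains as a candidate, and it is easily removed.

Call a point $u$ of a polytope $F$ *generic* if it lies in the relative interior of $F$, and $u_j\ne1/2$ whenever $x_j$ is not constant on $F$. Small generic points are obtained by perturbing any relative interior point.

**LEMMA 5**

Let $Q\subseteq P$, and let $\tau$ be a form such that $F=Q[\tau=0]$ is nonempty and $c\ge\beta$ on $F$. Let $u$ be a rational generic point of $F$, and let $q\in Q$ be rational with $\tau(q)>0$. There is a small integer $b_0>1/\tau(q)$ such that, for each integer $b\ge b_0$, the polytope $Q[b\tau\le1]$ has a cut sequence with the following properties. The sequence is small when $b$ is counted among the data.

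(a) Each cut is negative at $u$. It is positive at the point of $[u,q]$ farthest from $u$ that remains in the polytope when the cut is added.

(b) Each cut is negative at all points of the cube with $\tau\le-1/5$.

(c) For each $j$ there is a literal $\ell_j$ on $x_j$ such that $\ell_j<1$ at all points of $F$ that satisfy the cuts.

*Proof*

Since $F\subseteq P[c\ge\beta]$, $\Pi$ refutes $F$. It still does so if we replace each variable that is identically 0 or identically 1 on $F$ by its value, and we suppose this done. The variables still occurring in $\Pi$ are fractional at $u$. Let $H=\max\|h_k\|$. By lemma 1 there is a small $Y$ such that

$$h_k<1+Y\Big(|\tau|+\sum_{i<k}h_i^+\Big)\quad\text{on }Q,\qquad k=1,\ldots,L. \tag{2}$$

If $x_j$ is constant on $F$, one of its literals already satisfies (c). Otherwise let $\ell_j$ be the literal with $\ell_j(u)<1/2$, and put $\varphi_j=1-\ell_j$.

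Let $x(s)$ be the point of $[u,q]$ with $\tau=s$. Choose $\eta\in(0,1)$ and $s_0\in(0,\tau(q)]$, small in size, so that the following hold at $x(s)$ for $0\le s\le s_0$: every literal on a variable fractional at $u$ is at least $\eta$, and every $\varphi_j$ is at least $1/2+\eta$. Let $b_0$ exceed $2n+2$, $10$, $1/s_0$ and $1/\eta$.

Say that the current polytope has *index* $b$ if it satisfies $b\tau\le1$ and contains $[u,x(1/b)]$. The index is at least $b_0$ at the start, and it will only increase. At index $b$, the form $(2b-1)\tau-1$ is a cut satisfying (a) and (b), and it gives index $2b-1$. We can therefore raise the index past any target with logarithmically many cuts, overshooting by at most a factor of 2.

Fix $j$ with $x_j$ not constant on $F$, and write $\varphi=\varphi_j$. For $k=1,\ldots,L$ in turn we will obtain

$$B_k\tau+h_k-D_k\varphi\le0,\qquad\text{where } D_k=\lceil4H/\eta\rceil+Y\sum_{i<k}D_i \tag{3}$$

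and $B_k$ is a positive integer. Since $h_L=1$, the last of these gives $\varphi>0$ when $\tau=0$, which is (c).

Suppose (3) has been obtained for all $i<k$. Raise the index until $b\ge Y(1+\sum_{i<k}B_i)$, and put $g=h_k-D_k\varphi$. At points of the current polytope with $\tau\le0$ we have $h_i^+\le D_i\varphi-B_i\tau$ for $i<k$, so (2) gives $b\tau+g<1$ there. Also $g(u)\le H-D_k/2<0$. Lemma 3, with $t=\tau$, therefore gives a cut sequence that ends in (3).

By lemma 3(c), these cuts are negative at $u$ and satisfy (b). When a cut $R+\ell-\tau$ of the chain is to be added, the farthest remaining point $x(s)$ is the zero of $R$ on the segment. The cut has the value $\ell(x(s))-s\ge\eta-1/b>0$ there, so (a) holds.

We must now restore an index. Let $x(s)$ be the zero of (3) on the segment, so that $0<s<\eta$. Since $H\le\eta D_k/4$,

$$B_ks\ge D_k(1/2+3\eta/4),$$

whereas throughout the current polytope $B_k\tau\le D_k(1+\eta/4)$. Let $b'=\lfloor1/s\rfloor+1\le(1+\eta)/s$. Then on the current polytope

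$$b'\tau\le\frac{(1+\eta)(1+\eta/4)}{1/2+3\eta/4}<2 .$$

Thus $b'\tau-1$ is a cut. It is positive at $x(s)$, so it satisfies (a) and (b), and it gives index $b'$. This is the step that requires $\varphi(u)>1/2$.

We repeat the construction for each $j$. It remains to bound the sizes. We have $D_k\le\lceil4H/\eta\rceil(1+Y)^k$, so $K=2(H+2D_L)$ is small. Each $B_k$ is at most $K$ times the index from which its chain began, and $b'\le B_k+1$. Hence obtaining one inequality (3) multiplies the index by $O(YLK^2)$. There are at most $nL$ such inequalities, so all the indices have polynomial size and there are polynomially many cuts. □

By a *half-integer* we mean an odd multiple of $1/2$.

**LEMMA 6**

Let $Q\subseteq P$ be improvable with value $z$, and let $\zeta$ be a half-integer with $\beta-1<\zeta<z$. Then $Q$ can be driven to $Q[c\le\zeta]$, except that the polynomial bound on the number of cuts is multiplied by $z-\zeta+1$.

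*Proof*

Let $k=\lceil z\rceil-1$. If $\zeta>k$, lemma 2 applies. Otherwise $k\ge\beta$, and it suffices to reach $Q[c\le k-1/2]$. That polytope is empty or has value $k-1/2$, so the argument can be repeated without growth in size.

Put $\tau=c-k$. If $F=Q[\tau=0]$ is empty, then $\tau>0$ on $Q$, and lemma 2 with a level just above $k$ makes the polytope empty. Otherwise apply lemma 5 to a generic point $u$ of $F$ and an optimal vertex $q$. Drive $Q$ to $Q[b_0\tau\le1]$ by lemma 2. The points named in lemma 5(a) are witnesses for its cut sequence, and their objective values decrease strictly while remaining above $k$. By corollary 1 we reach a polytope $Q_1\supseteq Q[\tau\le-1/5]$, with value strictly between $k$ and $k+1$, such that $\ell_j<1$ on $Q_1[\tau=0]$ for every $j$.

By lemma 1 there is a small $Y\ge5$ such that each form $Y\tau+\ell_j$ is less than 1 on $Q_1[\tau\le0]$. The same is then true on $Q_1[\tau\le\delta]$ for some $\delta>0$ of small size, and lemma 2 takes us to that polytope. These $n$ forms are now cuts.

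Any feasible point with $\tau\ge0$ violates one of them. Otherwise it would be a binary point of $F$, and $\Pi$ shows that there is none. So after adding at most $n$ of them, each when it is separating, the value is below $k$. They are satisfied on $Q[\tau\le-1/5]$. If the value still exceeds $k-1/2$, lemma 2 completes the proof. □

This already settles the case in which $P$ is improvable and the coefficients of $c$ are polynomially bounded, as they are in logical inference.

## 5. Objectives with large coefficients

In general there are exponentially many integer levels between $z(P)$ and $\beta$. We will pass most of them by sweeping across $P$ with the level sets of a coarse approximation of $c$, and then refining the approximation. The solver meanwhile continues to maximize $c$.

Let $p$ be an optimal vertex of $P$, and put

$$z_0=c(p),\qquad \bar z=\max\{\beta,\ \min\nolimits_Pc\}.$$

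A variable is *free* unless it is identically 0 or identically 1 on $P$. By substitution we suppose that $c$ contains only free variables. In this section we stop whenever the value falls below $\beta$, and "can be driven" allows for this outcome.

**LEMMA 7**

Let $Q=P[c\le\zeta,\ f_1\le0,\ldots,f_m\le0]$ be improvable, where $\zeta<z_0$. Let $R$ be a cut for $Q$ such that $R(p)>0$ and every $f_i$ is negative on $P[R\le0]$. Then $Q$ can be driven to $P[c\le\zeta',\ R\le0]$ for some small noninteger $\zeta'<\zeta$.

*Proof*

Let $z=z(Q)$, and take $\zeta'$ midway between $\lceil z\rceil-1$ and $z$. The polytope we want is $Q[R\le0,\ c\le\zeta']$. If some optimal solution violates $R$, lemma 4 applies. Otherwise we show that $R\le0$ on all of $Q$, so that lemma 2 applies.

Let $v$ be optimal. Every $f_i$ is negative at $v$, so $c(v)=\zeta$, since otherwise a step toward $p$ would improve $v$. We claim that $R\le0$ on $P[c=\zeta]$. If not, move within this set from $v$ toward a point with $R>0$. Where $R=0$ the $f_i$ are still negative, so just beyond that point we find an optimal solution violating $R$, contrary to assumption.

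Now if $R(x)>0$ for some $x\in Q$, then $R>0$ on the segment $[x,p]$. This segment meets $P[c=\zeta]$, a contradiction. □

Call $Q=P[c\le\zeta,\ f_1\le0,\ldots,f_m\le0]$ *standard with respect to* a form $t$ if $\zeta<z_0$ is not an integer, $t$ is a cut for $Q$, and every $f_i$ is negative on $P[t\le0]$. A standard polytope is improvable. For if its value is not $\zeta$, every optimal solution makes some $f_i$ zero, since otherwise a step toward $p$ would improve it. Every optimal solution therefore violates $t$.

By lemma 6 we can drive a standard polytope to one with the same $f_i$, in which $\zeta$ is a half-integer and equals the value. We call this *normalizing*. We normalize whenever lemma 7 yields a standard polytope, so that the size of $\zeta$ does not grow.

A form $\tau$ is *admissible* if $\tau(p)>1$ and $\tau<0$ on $P[c\le\bar z]$. Such a form takes both signs on $P$, and $c>\beta$ on $P[\tau=0]$. A *front* at an admissible $\tau$ is a polytope

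$$P[c\le\zeta,\ b\tau\le1]$$

whose value is the half-integer $\zeta<z_0$, where $b\ge2$ is an integer. It is standard with respect to $\tau$. By lemma 7 and normalization we can replace $b$ by any integer $b'$ with $b<b'<2b$, lowering $\zeta$ as we do so.

**LEMMA 8**

Let $R=a\tau+\ell$, where $a\in\{1,2\}$ and $\ell$ is a literal on a free variable. A front at $\tau$ can be driven to a polytope

$$P[c\le\zeta',\ R\le0,\ f_1\le0,\ldots,f_m\le0]$$

on which $\tau<0$, where $\zeta'<z_0$ is not an integer and every $f_i$ is negative on $P[\tau\le-1/5]$.

*Proof*

Let $z_1$ be the value of $P[\tau\le0]$. It is attained on $P[\tau=0]$, as we see by moving toward $p$.

We first raise $b$, nearly doubling it each time, until two conditions hold. The first is that $P[b\tau\le1]$ has value less than $z_1+1$. The second is that $b$ is at least the number $b_0$ supplied by lemma 5 in case II below. The data for that use of lemma 5 depend on the current polytope only through a half-integer $\zeta$ between $\beta$ and $z_0$. Thus a number $b$ of polynomial size, fixed in advance, meets both conditions. We then descend one level by lemma 6, so that we have a front with $\zeta<z_1$. There are two cases.

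*Case I:* $c\ge\zeta$ on $P[\tau=0]$. Descend one more level. If $P[c\le\zeta-1]$ is nonempty, it misses the hyperplane $\tau=0$ and contains a minimizer of $c$, at which $\tau<0$. So $\tau<0$ throughout it, and it is the current polytope. Hence $R$ is a cut, and lemma 7 applies with $m=0$.

*Case II:* $c<\zeta$ somewhere on $P[\tau=0]$. Since also $z_1>\zeta$, this polytope has a small generic point $u$ with $\zeta-1/2<c(u)<\zeta$. The point $u$ is generic in $P[c\le\zeta,\ \tau=0]$ as well. It lies in the relative interior of $P$, because $\tau$ takes both signs on $P$. Let

$$x(s)=u+s(p-u)/\tau(p).$$

Then $\tau(x(s))=s$, and $c(x(s))$ increases strictly with $s$. Choose $s_0,\eta>0$, small in size, such that for $|s|\le s_0$ the point $x(s)$ lies in $P$, has objective value in $(\zeta-1/2,\zeta)$, and gives every literal on a free variable a value of at least $\eta$.

Apply lemma 5 to $P[c\le\zeta]$, $u$ and $q=x(s_0)$. It gives a cut sequence for the current polytope, with witnesses $x(s)$, $s>0$. Each of its cuts increases along the line and is therefore satisfied for $s\le0$. Append the cut $\tau$, whose witness is the farthest remaining point of $[u,q]$.

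By lemmas 5(c) and 1, there is now a small $Y$ such that every $Y\tau+\ell_j$ is less than 1 on the resulting polytope. Let $x_1,\ldots,x_d$ be the free variables. Choose an integer $M>5n$ with $n/M\le s_0$ and $(Y+2)n/M<\eta$. Put $T_0=M\tau$, and append the forms

$$T_j=T_{j-1}+Y\tau+\ell_j,\qquad j=1,\ldots,d.$$

Each is a cut once its predecessor is satisfied, and each is negative where $\tau\le-1/5$. The form $T_0$ vanishes at $x(0)$. If $T_{j-1}$ vanishes at $x(s)$ with $-n/M<s\le0$, then

$$T_j(x(s))\ge\eta-Yn/M>0>T_j(x(-n/M)).$$

So $x(s)$ is a witness for $T_j$, and $T_j$ vanishes at a parameter strictly between $-n/M$ and $s$.

After $T_d$ is added, a feasible point with $\tau=0$ would be a binary point of $P[c\ge\beta]$. Hence $\tau<0$ on the polytope, and $R$ is a cut. At the zero of $T_d$ on the line we have $R\ge\eta-2n/M>0$, so we append $R$ with that witness.

The objective values of all the witnesses decrease strictly and lie in $(\zeta-1/2,\zeta)$. Corollary 1 completes the proof. □

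We can now move a front while changing one coefficient.

**LEMMA 9**

Let $\ell$ be a literal on a free variable, and suppose that $\rho$ and $\rho'=\rho+\ell+1$ are admissible. Then a front at $\rho$ can be driven to a front at $\rho'$ with $b=3$.

*Proof*

The form $\sigma=\rho+\rho'=2\rho+\ell+1$ is admissible. We use five cuts, all of which are positive at $p$.

(i) Apply lemma 8 to $\rho$ with $R=2\rho+\ell$. The result is standard with respect to $\rho+1$.

(ii) The form $S=5\rho+2\ell+1=2R+(\rho+1)$ is now a cut. Where $S\le0$ we have $\rho\le-1/5$ and $R\le(\ell-2)/5<0$. Lemma 7 gives a polytope $P[c\le\zeta,\ S\le0]$, which is again standard with respect to $\rho+1$.

(iii) We have $2\sigma-1=\frac45S+\frac15(2\ell+1)$. So $2\sigma-1$ is a cut, and $S<0$ wherever it is satisfied. Lemma 7 and normalization give a front at $\sigma$.

(iv) Apply lemma 8 to $\sigma$ with the cut $\sigma+\ell=2\rho'-1$. The result is standard with respect to $\rho'$, since $\rho'\le0$ implies $\sigma\le-1$.

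(v) The form $3\rho'-1$ is now a cut. Where it is satisfied, $2\rho'-1<0$ and $\sigma\le-1/3$. Lemma 7 and normalization give the desired front. □

**THEOREM 1**

Let $P\subseteq[0,1]^n$ be improvable for the objective $c$, and suppose that $P[c\ge\beta]$ has a refutation with $L$ cuts. Then, whichever optimal solutions the solver returns, the value can be brought below $\beta$ by separating Chvátal cuts whose number and sizes are polynomial in $L$ and the size of $(P,c,\beta)$. Given the refutation and an improving cut, these cuts can be computed in polynomial time.

*Proof*

It suffices to reach an improvable polytope with value at most $\bar z+O(n)$. Lemma 6 then takes us to the largest half-integer level below $\bar z$, where the polytope is empty or has value less than $\beta$.

Let $\mu=\lfloor z_0\rfloor-2$. If $\mu-\bar z<30n$, there is nothing more to do. Otherwise lemma 6 gives $P[c\le\mu+1/2]$, which is a front at $\tau=c-\mu$.

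As long as the forms are admissible, three operations on fronts are available. A *move* replaces $\tau$ by $\tau+\ell+1$, by lemma 9. We can *halve* $\tau$ if $\tau/2$ is a form, since a front at $\tau$ is a front at $\tau/2$. We can *double* $\tau$ after raising $b$ to an even number that is at least 4.

We maintain a representation

$$\lambda\tau=c+\sum_je_jx_j-\mu,$$

where $\lambda$ is a power of 2. Initially $\lambda=1$ and $e=0$. Halving or doubling $\tau$ doubles or halves $\lambda$. A move with $x_j$ increases $e_j$ by $\lambda$ and decreases $\mu$ by $\lambda$. A move with $1-x_j$ decreases $e_j$ by $\lambda$ and $\mu$ by $2\lambda$. These two moves in succession, on any free variable, form a *shift*, which adds 3 to $\tau$. Write $\Delta=\mu-\bar z$. We will keep

$$0\le e_j<3\lambda,\qquad z_0-\mu>\lambda,\qquad\Delta\ge10n\lambda, \tag{4}$$

which imply that $\tau$ is admissible. Between the rounds below we will also have $e_j<\lambda$.

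*Coarsening.* While $\Delta\ge30n\lambda$, do the following round. Shift once, make a move with each $x_j$ whose coefficient in $\tau$ is odd, shift again if the constant term is odd, and halve $\tau$. Measured with the old $\lambda$, this decreases $\mu$ by at least $3\lambda$ and at most $(n+6)\lambda\le7n\lambda$. So (4) holds throughout, including after $\lambda$ is doubled. When coarsening ends, $10n\lambda\le\Delta<30n\lambda$.

*Refining.* While $\lambda>1$, do the following round. Double $\tau$, so that $20n\lambda\le\Delta<60n\lambda$ for the new $\lambda$. Make a move with $1-x_j$ for each $j$ with $e_j\ge\lambda$, which decreases $\Delta$ by at most $2n\lambda$. Then shift until $\Delta<30n\lambda$. Again (4) holds throughout.

At the end $\lambda=1$ and $e=0$, so the front has value at most $\mu+1/2<\bar z+30n+1$, as required.

There are $O(n\log(2+\|c\|))$ operations. Each begins from a front described by $P$, a half-integer $\zeta$, a form $\tau$ and an integer $b$. Their sizes obey one fixed polynomial bound, by (4) and because every move resets $b$ to 3. The total cost is therefore polynomial. □

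## 6. Lexicographic solutions

Suppose now that the solver returns the feasible point at which $(c,x_1,\ldots,x_n)$ is lexicographically largest. If $c$ has an integer optimal value, one of the secondary objectives has a fractional one, and we can use it to get started.

**THEOREM 2**

If the solver breaks ties lexicographically, the conclusion of theorem 1 holds for every $P\subseteq[0,1]^n$, whether or not it is improvable. The cuts can be computed in polynomial time given the refutation.

*Proof*

Let $v$ be the solution returned for $P$. By theorem 1 we may suppose that $c(v)$ is an integer, and we may suppose it is at least $\beta$. Then $v$ is not binary. Let $v_j$ be its first fractional coordinate. Define

$$\psi_0=c-c(v),\qquad\psi_i=K\psi_{i-1}+x_i-v_i\quad(0<i<j),$$

where $K$ is six times an integer bound on the common denominator of any vertex of $P$. Checking the vertices shows that $\psi_i\le0$ on $P$, with equality exactly where $c,x_1,\ldots,x_i$ have the same values as at $v$.

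We drive $P$ to $P[\psi_i\le-1/2]$ for $i=j-1,\ldots,0$ in turn. The last of these polytopes is empty or has value $c(v)-1/2$, and theorem 1 then applies.

Let $Q$ be the polytope at the start of step $i$, and let $G=Q[\psi_i=0]$. As long as part of $G$ remains, the solver returns a point of that part which maximizes $x_{i+1}$. If $G$ is nonempty, the maximum of $x_{i+1}$ on it is fractional, being $v_j$ when $i=j-1$ and $v_{i+1}-1/2$ otherwise. Also $\Pi$ refutes $G$. Theorem 1, with objective $x_{i+1}$ and bound 0, therefore supplies separating cuts $R_1,R_2,\ldots$ that make $G$ empty.

In place of $R_k$ we add $R_k+A_k\psi_i$, which agrees with it on $G$. By lemma 1 there is a small $Y_k$ with $R_k<1+Y_k(-\psi_i+\sum_{m<k}R_m^+)$ on $Q$. The earlier cuts give $R_m^+\le-A_m\psi_i$. So we obtain a cut by taking

$$A_k=4\|R_k\|+Y_k\Big(1+\sum_{m<k}A_m\Big),$$

and these numbers have polynomial size.

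When $G$ has been removed, $\psi_i<0$ on the current polytope, so $2\psi_i+1$ is a cut. The current polytope contains $P[\psi_i\le-1/4]$, since $A_k\ge4\|R_k\|$ and $K\ge6$. If it is nonempty, the returned solution has $\psi_i\ge-1/4$, because otherwise a short step toward $v$ would be a lexicographic improvement. Thus $2\psi_i+1$ is separating, and adding it leaves exactly $P[\psi_i\le-1/2]$. □

## 7. Why the hypotheses are needed

We first show that arbitrary tie-breaking can be very costly when the initial polytope is not improvable. Consider the system

$$|a_j-b_j|\le\min\{r_j,\,1-r_j\}\quad(j=1,\ldots,m),\qquad y=y',\qquad\sum_j(a_j-b_j)+y+y'+x_0=1, \tag{5}$$

with all variables in $[0,1]$. The first constraint amounts to four ordinary clauses for each $j$, the second to two, and the last to two cardinality clauses. The system is consistent and implies $x_0$, so we take $c=-x_0$ and $\beta=0$.

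There is a proof with $2m+1$ cuts. We add the ordinary resolvents $a_j-b_j\le0$ and $b_j-a_j\le0$. These force $y=1/2$ when $x_0=0$, and the cut $y\le0$ completes the refutation.

**THEOREM 3**

For (5) with $m\ge3$, the solver can choose optimal vertices so that at least $2^{m-2}/m^2$ separating Chvátal cuts are needed.

*Proof*

For $w=(w_1,\ldots,w_m)$ with each $w_j\in\{0,1\}^2$, let $v(w)$ be the optimal vertex with $(a_j,r_j)=w_j$, $b_j=a_j$, $y=y'=1/2$ and $x_0=0$. A *test point* of $w$ is obtained from $v(w)$ by choosing two blocks $i,j$ and signs $\varepsilon_i,\varepsilon_j$, and setting

$$(a_k,b_k,r_k)=\big(\tfrac12+\tfrac{\varepsilon_k}4,\ \tfrac12-\tfrac{\varepsilon_k}4,\ \tfrac12\big)\quad(k=i,j),\qquad y=y'=\tfrac12-\tfrac{\varepsilon_i+\varepsilon_j}4 .$$

Call $w$ *intact* if the current polytope contains its test points and every $v(w')$ such that $w'$ differs from $w$ in at most one block. Initially all $4^m$ choices are intact. The solver returns $v(w)$ for an intact $w$ as long as there is one.

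Let $R$ be a cut violated by this vertex. Then $R(v(w))=1/2$, and the sum $\gamma$ of the coefficients of $y$ and $y'$ is odd. Changing one block changes $R$ by an integer, which cannot be positive since $R<1$. Hence

$$R(v(w'))=\tfrac12-\sum_jd_j(w'_j),$$

where each $d_j$ is affine, takes nonnegative integer values, and vanishes at $w_j$.

At most one $d_j$ vanishes identically. For if $d_i$ and $d_j$ both do, and $\alpha_k$ is the coefficient of $a_k$, then at the test points on these blocks

$$R=\tfrac12+\tfrac14\varepsilon_i(2\alpha_i-\gamma)+\tfrac14\varepsilon_j(2\alpha_j-\gamma).$$

This is at least 1 for suitable signs, which is impossible. Every other $d_j$ vanishes on at most two of its four arguments.

Suppose that $w'$ is intact and $d_k(w'_k)\ge1$ for at least three blocks $k$. Then $R<0$ at $v(w')$ and at the vertices obtained by changing one block. At a test point of $w'$, the value of $R$ is at least 1 below its value at the corresponding test point of $w$, and so is negative. Thus $w'$ remains intact.

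One cut therefore spoils at most $\binom m2 4^3\,2^{m-3}\le m^22^{m+2}$ of the $4^m$ choices, and the bound follows. □

The restriction to 0-1 variables is also needed. Our example adds a third coordinate to the familiar triangle of large Chvátal rank [4,16]. For a positive integer $M$, maximize $x_1$ subject to

$$x_1\le16M\min\{x_2,\,1-x_2\},\qquad|x_3-\tfrac12|\le\min\{x_1,\,8M-x_1\}. \tag{6}$$

The optimal solution $(8M,\frac12,\frac12)$ is unique. Two cuts refute (6). The cut $x_3-x_1\le0$ gives $x_1\ge1/4$ and hence $0<x_2<1$, and the cut $x_2\le0$ then leaves nothing.

**THEOREM 4**

After any $M$ separating Chvátal cuts, the value of (6) is still at least $6M$.

*Proof*

Let $Q_k$ be the polytope after $k$ cuts, and let $e_3$ be the third unit vector. If a cut $R$ involves $x_3$ and both $x\pm e_3$ are feasible, then $R(x)<0$. By induction we obtain:

(∗) if $x\pm ke_3\in Q_0$, and $x$ satisfies those of the first $k$ cuts that do not involve $x_3$, then $x\in Q_k$.

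We claim that for $k\le M$, $Q_k$ contains $y^0=(0,0,\frac12)$, $y^1=(0,1,\frac12)$ and $w^k=(7M-k,\frac12,\frac12)$. Assume this for some $k<M$, and let the next cut $R$ be violated by an optimal solution $v$. Note that $w^{k+1}\in Q_k$ by convexity.

Suppose that $R$ involves $x_3$. Then $w^{k+1}\in Q_{k+1}$ by (∗). Since $v_1>6M$, the midpoint $x$ of $v$ and $y^i$ has $3M<x_1\le4M$ and $|x_3-\frac12|<M$. By (∗), both $x\pm e_3$ lie in $Q_k$, so $R(x)<0$. As $R(v)>0$, we get $R(y^i)<0$.

Suppose that $R$ does not involve $x_3$. Then $R(y^i)$ is an integer less than 1, so $y^0$ and $y^1$ survive. If the coefficient of $x_1$ is positive, $R(w^{k+1})\le R(w^k)-1<0$. Otherwise $R(w^{k+1})\le(R(y^0)+R(y^1))/2\le0$. □

## 8. Consequences for cutting plane algorithms

Consider the following algorithm for a 0-1 program, in which only the choice of cut is left open.

*Step 1:* Solve the linear programming relaxation, breaking ties lexicographically. If it is infeasible or its value is less than $\beta$, stop; the bound is proved.

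*Step 2:* If the solution is binary, stop; the bound is false.

*Step 3:* Add one Chvátal cut that the solution violates, and go to step 1.

Every run that stops in step 1 is a proof. Together with theorem 2 this gives:

**COROLLARY 2**

For a true bound, let $L$ be the least number of cuts in a proof and $N$ the least number of cuts in a run of this algorithm. Then $L\le N$, and $N$ is bounded by a polynomial in $L$ and the size of the problem.

Upper bounds for proofs thus become upper bounds for runs. With suitable choices in step 3, the algorithm refutes the pigeonhole formulae in polynomially many iterations, by [5], and the Tseitin formulae in quasipolynomially many, by [6]. It also keeps pace, up to a polynomial, with any branch-and-bound tree that branches on variables. Indeed, the clauses that exclude the nodes of such a tree, taken from the leaves upward, form a proof.

The difficulty of choosing cuts carries over as well. Göös, Koroth, Mertz and Pitassi [11] show that it is NP-hard to distinguish clause sets with polynomially long cutting plane refutations from those requiring length $2^{s^\varepsilon}$, where $s$ is the size of the clause set and $\varepsilon>0$ is a constant. By corollary 2, it is NP-hard to approximate $N$ within any polynomial factor.

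Theorems 2 and 3 together show that the tie-breaking rule alone can change the best possible number of iterations from exponential to polynomial. This agrees with the computational finding of Zanette, Fischetti and Balas [17] that lexicographic reoptimization greatly improves pure cutting plane methods.

Our cuts may be very shallow, and their coefficients may have polynomially many digits, so they presuppose exact arithmetic. Their derivations also use constraints that are not tight at the current solution. Whether a polynomial simulation is possible with only the Gomory cuts of an optimal tableau remains open.
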